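# Optimal hydrostatic strength of porous frictional solids: hollow spheres are best for a Mohr–Coulomb matrix exactly when $\sin\varphi\le 3/5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The porosity of a clay brick can be measured without breaking it. We ask how much pressure a frictional solid of porosity $f$ can carry when the geometry of its pores is arbitrary. The setting is static limit analysis of three-dimensional periodic media. The matrix obeys an isotropic convex conical criterion with finite equibiaxial compressive strength, with or without a tension cut-off.

We prove that the greatest hydrostatic strength has exact order $f^{-\omega}$ as $f\to0$, and we determine $\omega$ by an explicit algebraic condition. The hollow sphere assemblage is optimal either at every porosity or at none. It is optimal for every Drucker–Prager matrix in this class. For a Mohr–Coulomb matrix with friction angle $\varphi$, it is optimal if and only if $\sin\varphi\le3/5$. For a Mohr–Coulomb matrix without tensile strength, we find the greatest hydrostatic strength exactly, at every porosity and every friction angle.

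*2020 Mathematics Subject Classification.* 74Q20, 74C05, 49J45, 35J60, 90C25.

*Key words and phrases.* compressive strength; porosity; limit analysis; Mohr–Coulomb criterion; optimal bounds; quasiconvexity.

## 1. Introduction

The pores that make a clay brick light also make it weak. Cholamjiak et al. [5] trained a classifier for the compressive strength of bricks on seven non-destructive attributes. The attribute whose removal cost the most accuracy was water absorption, a measure of pore volume. This raises a question that no data set can settle: what limit does the volume of the pores place on strength when their geometry is unknown?

In limit analysis, the answer for an unconfined load is elementary. The strength is at most $1-f$ times that of the matrix, and parallel columns attain this value. Under confinement the problem is harder, because a frictional matrix gains strength from the pressure that the microstructure applies to it. The usual approach replaces the material by a hollow sphere [1, 13, 20]. This treats one geometry and leaves open whether another is stronger.

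In this paper we decide that question for all isotropic convex conical criteria with finite equibiaxial compressive strength. The main example is the Mohr–Coulomb criterion
$$\sigma_{\max}\le\kappa\sigma_{\min}+\sigma_c,\qquad \kappa=\frac{1+\sin\varphi}{1-\sin\varphi}>1,$$
where compression is positive. Let $P(f)$ be the supremum of the hydrostatic strength over all periodic pore geometries of porosity $f$. We prove the following.

- If $\kappa\le4$, then $P(f)=\frac{\sigma_c}{\kappa-1}\big(f^{-2(\kappa-1)/3}-1\big)$, the hollow sphere value.
- If $\kappa>4$, then hollow spheres are beaten at every porosity. As $f\to0$, $P(f)$ has exact order $f^{-\omega}$, where $\omega$ is the positive root of
$$24\omega^2-(\kappa^2+12\kappa-28)\omega-8(\kappa-1)=0.\tag{1.1}$$
This exponent grows like $\kappa^2/24$, whereas that of the hollow sphere is linear in $\kappa$.
- If $\kappa>4$ and the matrix carries no tension, then $P(f)$ is given exactly by the parametric formula (3.13).

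Section 2 formulates the problem and recalls earlier work. Section 3 contains the theorems and their proofs. Section 4 evaluates the formulas, Section 5 discusses their use and limitations, and Section 6 concludes.

## 2. Mathematical Background

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T=\mathbb R^3/\mathbb Z^3$. We write $x\le y\le z$ for the eigenvalues of $A\in\mathbb S$ and put $p=(x+y+z)/3$. Triples are identified with diagonal matrices.

Throughout, $\mathcal C\subset\mathbb S$ is a closed convex cone such that

- $\mathcal C$ is invariant under orthogonal conjugation;
- $I$ is an interior point of $\mathcal C$;
- every nonzero element of $\mathcal C$ is positive definite.

A stress $\sigma$ is represented by $A=I+\sigma/H$, where $H>0$ measures cohesion. The matrix can carry $\sigma$ when $A\in K$, where $K$ is closed and convex and
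$$K_0:=\{A\in\mathcal C:A\succeq I\}\subset K\subset\mathcal C.$$
The choice $K=\mathcal C$ has no tension cut-off, and $K=K_0$ allows no tension. Set
$$\kappa=\max\{t:(1,t,t)\in\mathcal C\}\in(1,\infty),\qquad \omega_0=\tfrac23(\kappa-1).$$
The equibiaxial compressive strength is $(\kappa-1)H$. Averaging $(x,y,z)$ and $(x,z,y)$ gives
$$y+z\le2\kappa x\quad\text{on }\mathcal C.\tag{2.1}$$

The Mohr–Coulomb cone is $\{z\le\kappa x\}$, with $H=\sigma_c/(\kappa-1)$. The Drucker–Prager cones in our class are $\{\sqrt{2/3}\,|A-pI|\le\delta p\}$ with $0<\delta<1$. They have $\omega_0=\delta/(1-\delta)$.

A field $A\in L^1(\mathbb T;\mathbb S)$ is *admissible* if $\operatorname{div}A=0$ and $A\in K$ almost everywhere. The strength of a medium with measurable pore set $E$ is the value of the constrained convex problem
$$P_E=\sup\{H(a-1):A\text{ admissible},\ A=I\text{ on }E,\ \langle A\rangle=aI\}.$$
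For $0<f<1$ we study $P(f)=\sup_{|E|=f}P_E$, or equivalently
$$R(f):=1+\frac{P(f)}H=\sup\{a:A\text{ admissible},\ |\{A=I\}|\ge f,\ \langle A\rangle=aI\}.\tag{2.2}$$

The classical competitor is the hollow sphere. With $r=|\xi|$, $e=\xi/r$ and $r_0=f^{1/3}$, let
$$A=(r/r_0)^{2(\kappa-1)}\big[e\otimes e+\kappa(I-e\otimes e)\big]\quad\text{for }r_0<r<1.\tag{2.3}$$
Put $A=I$ for $r<r_0$ and $A=f^{-\omega_0}I$ for $r>1$. This field is divergence free and takes values in $K_0$. Filling a cube with rescaled balls, as in Hashin's assemblage [14], gives $R(f)\ge f^{-\omega_0}$.

In 1977, Gurson [13] based his criterion for porous metals on the hollow sphere. In 2007, Idiart [15] reproduced its hydrostatic response by sequential laminates, in support of the conjecture that it is an upper bound for isotropic porous metals. For frictional matrices, Thoré et al. [20] solved the hydrostatic hollow sphere problem, and Anoukou et al. [1] treated further loads on that geometry. The homogenized Drucker–Prager criterion of Barthélémy and Dormieux [3] gives no finite compressive limit at small porosity.

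Problem (2.2) is also connected with elliptic theory. Its planar Mohr–Coulomb analogue is an area distortion problem of the kind solved by Astala [2] and Eremenko and Hamilton [7]. In space, a bound with an unspecified power of $f$ follows from the work of Fabes and Stroock [9]. The related exponent of Hessian integrability was estimated by Mooney [16] and by Nascimento and Teixeira [17].

We use two known tools. Let $\det^+X=\det X$ if $X\succeq0$, and $\det^+X=0$ otherwise.

**Lemma 2.1** (Šverák [19]). *If $X\in\mathbb S$ and $u\in C^2(\mathbb T)$, then $\langle\det^+(X-\nabla^2u)\rangle\ge\det^+X$.*

*Proof.* We may assume that $X$ is positive definite. For every $\zeta\in\mathbb R^3$, the function $\frac12(\xi-\zeta)\cdot X(\xi-\zeta)-u(\xi)$ attains its minimum. Hence $\xi\mapsto\xi-X^{-1}\nabla u(\xi)$ maps $\{X-\nabla^2u\succeq0\}$ onto $\mathbb T$. The area formula gives the claim. □

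**Lemma 2.2** ([4, 8]). *Let $G:\mathbb T\times\mathbb S\to\mathbb R$ be convex in its second variable. Suppose that, for constants $0<c\le C$ and all $Z\succeq0$,*
$$c\operatorname{tr}Z\le G(\xi,N+Z)-G(\xi,N)\le C\operatorname{tr}Z,\qquad |G(\xi,N)-G(\xi',N)|\le C|\xi-\xi'|(1+|N|).$$
*Then for every $X\in\mathbb S$ there are $b\in\mathbb R$ and $u\in C^2(\mathbb T)$ with $G(\xi,X+bI+\nabla^2u)=0$.*

*Proof.* For each $b$, there is a constant $\bar G(b)$ for which the cell problem $G(\xi,X+bI+\nabla^2u)=\bar G(b)$ has a periodic viscosity solution [8]. The solution is $C^2$ by the Evans–Krylov and Caffarelli estimates [4, Chapters 6 and 8]. Comparing two solutions at the extrema of their difference gives
$$3c(b'-b)\le\bar G(b')-\bar G(b)\le3C(b'-b)\quad\text{for }b'>b.$$
Thus $\bar G$ has a zero. □

Our upper bound superposes the functions of Lemma 2.1 over all scales. Guerra [11] used scale integrals of this kind for the planar Burkholder function. The idea of testing a divergence-free tensor with the solution of a nonlinear elliptic equation comes from Serre [18] and Guerra, Raiţă and Schrecker [12]. Our lower bound uses lamination of stresses [6], and is related to the staircase and differential constructions in [10, 15].

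## 3. Main Theorem

We first define the exponent. For positive definite $A$ and $w\ge0$, let
$$D(A,w)=\sqrt{(4+6w)xy}-x-y-\frac{w(x+y+z)}{2(1+w)}.$$

**Lemma 3.1.** *There is exactly one $\omega>0$ such that*
$$\min\{D(A,\omega):A\in\mathcal C,\ \operatorname{tr}A=1\}=0.\tag{3.1}$$
*The minimum is negative when $\omega$ is replaced by any $w\in(0,\omega)$. Moreover, $\omega\ge\omega_0$.*

*Proof.* In the variable $s=w/(1+w)$, the function $\sqrt{4+6w}=\sqrt{6/(1-s)-2}$ is strictly convex on $[0,1)$. Hence so is $D(A,\cdot)$. Since $D(A,0)\le0$, once $D(A,\cdot)$ is nonnegative at a positive argument, it is positive at all larger ones. The minimum is continuous in $w$ and tends to infinity. It is nonpositive at $\omega_0$, because $D((1,\kappa,\kappa),\omega_0)=0$. □

### An inequality for all pore geometries

Fix $0<\varepsilon<1<\varepsilon'<2$, $c_1>0$ and $c_2\ge0$, and let
$$V(\lambda)=c_1\lambda^\varepsilon+c_2\lambda^{\varepsilon'}\quad\text{for }0<\lambda<\lambda_*.$$
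Here $\lambda_*$ is the zero of $V''$, with $\lambda_*=\infty$ if $c_2=0$. Beyond $\lambda_*$, continue $V$ by its tangent line. On $(0,\lambda_*)$,
$$-V''=c_1\varepsilon(1-\varepsilon)\lambda^{\varepsilon-2}\big(1-(\lambda/\lambda_*)^{\varepsilon'-\varepsilon}\big).$$
Expansion in a geometric series shows that $k:=-1/V''$ is increasing and convex there, and that $k(\lambda)/\lambda\to\infty$ as $\lambda\uparrow\lambda_*$. Thus $-V''$ decreases to zero. It is also convex on $(0,\infty)$, since $(2-\varepsilon)(3-\varepsilon)>(2-\varepsilon')(3-\varepsilon')$.

The substitution $a=V'(\lambda)$ maps $(0,\lambda_*)$ decreasingly onto an interval $(a_*,\infty)$ with $a_*\ge0$. We call
$$g(a)=V(\lambda)-\lambda V'(\lambda)$$
a *profile*. It satisfies $g'=-\lambda$, $g''=k$ and $g'''=-kk'$, where $k'=dk/d\lambda$.

For any $C^2$ function $g$, define
$$m_g(a;A)=g(a)+g'(a)(p-a)+\tfrac23g''(a)(x-a)(y-a).\tag{3.2}$$
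This expression governs both the upper and the lower bounds. If $g$ is a profile and $x>a_*$, then
$$\partial_am_g=\frac k3\big[z-x-y+a-2k'(x-a)(y-a)\big].\tag{3.3}$$
The bracket is strictly increasing on $(a_*,x]$, nonnegative at $x$, and positive on $(x,y]$. Also $m_g\to\infty$ as $a\downarrow a_*$, because $k/\lambda\to\infty$. The bracket therefore has exactly one zero $\bar a\in(a_*,x]$, and
$$\Phi_g(A):=m_g(\bar a;A)=\min_{a_*<a\le y}m_g(a;A)$$
is continuous on $\{x>a_*\}$. If $z=y$, then $\bar a=x$, so
$$\Phi_g(x,y,y)=g(x)+\tfrac23g'(x)(y-x),\qquad \Phi_g(aI)=g(a).\tag{3.4}$$

**Proposition 3.2.** *Let $g$ be a profile. If $A\in C^\infty(\mathbb T;\mathbb S)$ is divergence free and $x>a_*$ everywhere, then*
$$\langle\Phi_g(A)\rangle\le\Phi_g(\langle A\rangle).$$

*Proof.* **Step 1: an inequality for Hessians.** Since $-V''$ is convex and decreases to zero, there is a positive measure $\nu$ on $(0,\infty)$ with $-V''(\lambda)=\int(t-\lambda)_+\,d\nu(t)$. Integration gives
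$$V'(\lambda)=a_*+\tfrac12\int(t-\lambda)_+^2\,d\nu,\qquad V(\lambda)=a_*\lambda+\tfrac16\int\big[t^3-(t-\lambda)_+^3\big]\,d\nu.$$
Let $N\in\mathbb S$ have eigenvalues $\lambda\ge\lambda-\alpha\ge\lambda-\beta$ with $\lambda>0$. Then
$$\det{}^+(tI-N)=(t-\lambda)_+^3+(\alpha+\beta)(t-\lambda)_+^2+\alpha\beta(t-\lambda)_+.$$
Consequently,
$$\Psi(N):=\frac{a_*}3\operatorname{tr}N+\frac16\int\big[t^3-\det{}^+(tI-N)\big]\,d\nu
=V(\lambda)-\frac{\alpha+\beta}3V'(\lambda)+\frac{\alpha\beta}6V''(\lambda).$$

Suppose that $N=\langle N\rangle+\nabla^2u$, with $u\in C^2(\mathbb T)$ and $\lambda>0$ everywhere. Evaluation at a maximum of $u$ shows that $\langle N\rangle$ also has a positive eigenvalue. The integrand above is bounded by a multiple of $\min(t^2,t^3)$, which is $\nu$-integrable. Lemma 2.1 and Fubini's theorem give
$$\langle\Psi(N)\rangle\le\Psi(\langle N\rangle).\tag{3.5}$$

**Step 2: the test field.** Choose $\eta>0$ with $x\ge a_*+2\eta$ on $\mathbb T$. Define $\ell(\xi)>0$ by $V'(\ell)=(x+y)/2$, and put
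$$U_*(\xi,\lambda)=2k(\lambda)\big(x+y-2V'(\lambda)\big),\qquad \ell(\xi)\le\lambda<\lambda_*.$$
This function vanishes at $\ell$, and
$$\partial_\lambda U_*=4+2k'(x+y-2V')\ge4,\qquad \partial_\lambda^2U_*=2k''(x+y-2V')+4k'/k\ge0.$$
Take $M<\lambda_*$ with $V'(M)\le a_*+\eta$, so that $M>\ell$. Let $U=U_*$ on $[\ell,M]$, and continue $U$ by its tangent lines on both sides.

The function $U-3\lambda$ is convex in $\lambda$, with slope at least $1$ and bounded above. The eigenvalues of $A$ are Lipschitz in $\xi$. Therefore
$$G(\xi,N)=\operatorname{tr}N+U(\xi,\lambda_{\max}(N))-3\lambda_{\max}(N)$$
satisfies the assumptions of Lemma 2.2. For any $X\in\mathbb S$, we obtain a field $N=X+bI+\nabla^2u$ with
$$\alpha+\beta=U(\xi,\lambda).$$
Since $\alpha+\beta\ge0$, we have $\lambda\ge\ell>0$.

**Step 3: a pointwise estimate.** We claim that, for $M$ close enough to $\lambda_*$,
$$\Psi(N)-\tfrac13A:N\ge\Phi_g(A)\quad\text{on }\mathbb T.\tag{3.6}$$
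Put $a=V'(\lambda)$. The trace inequality $A:N\le3p\lambda-y\alpha-x\beta$ gives
$$\Psi(N)-\tfrac13A:N\ge V(\lambda)-p\lambda+L(\alpha,\beta),\tag{3.7}$$
where
$$L(\alpha,\beta)=\frac{(y-a)\alpha+(x-a)\beta}3+\frac{\alpha\beta}6V''(\lambda).$$
For $\lambda<\lambda_*$, set $\alpha_*=2k(x-a)$ and $\beta_*=2k(y-a)$. Then $\alpha_*+\beta_*=U_*$ and
$$L(\alpha,\beta)=\tfrac23k(x-a)(y-a)-\frac{(\alpha-\alpha_*)(\beta-\beta_*)}{6k}.\tag{3.8}$$

If $\lambda\le M$, then $\beta-\beta_*=-(\alpha-\alpha_*)$. The right side of (3.7) is thus at least $m_g(a;A)$. Since $a\le(x+y)/2\le y$, (3.6) follows.

If $M<\lambda<\lambda_*$, then $r=U/U_*\in(0,1]$ by convexity, and $x-a\ge\eta$. Hence
$$L(\alpha,\beta)\ge rL(\alpha/r,\beta/r)\ge\tfrac23rk(x-a)(y-a)=\frac{U(x-a)(y-a)}{3(x+y-2a)}\ge\frac{\eta U}6.$$
The bound $L\ge\eta U/6$ also holds for $\lambda\ge\lambda_*$, where $V''=0$. Convexity and $U(\xi,\ell)=0$ give $U(\xi,\lambda)/\lambda\ge U(\xi,M)/M\ge4\eta k(M)/M$. So, for every $\lambda>M$, the right side of (3.7) is at least
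$$\lambda\Big(\frac{2\eta^2k(M)}{3M}-p\Big).$$
This exceeds $\max_{\mathbb T}\Phi_g(A)$ when $M$ is close enough to $\lambda_*$. The claim is proved.

**Step 4: averaging.** Since $\operatorname{div}A=0$, we have $\langle A:N\rangle=\langle A\rangle:\langle N\rangle$. By (3.5) and (3.6),
$$\langle\Phi_g(A)\rangle\le J(b):=\Psi(X+bI)-\tfrac13\langle A\rangle:(X+bI).$$
Now let $x,y,z,\bar a$ refer to $\langle A\rangle$, and let $V'(\bar\lambda)=\bar a$. Choose $X$ with eigenvalues
$$0,\qquad -2k(\bar\lambda)(x-\bar a),\qquad -2k(\bar\lambda)(y-\bar a)$$
along the eigenvectors of $z,y,x$, respectively. Then $b=\lambda_{\max}(\langle N\rangle)>0$.

The function $J$ is concave on $(0,\infty)$, because $V$, $-V'$ and $V''$ are concave. Equality holds in (3.7) for the pair $\langle A\rangle$, $X+bI$. Thus (3.8) gives
$$J(b)=m_g(V'(b);\langle A\rangle)+O((b-\bar\lambda)^2)\quad\text{near }\bar\lambda.$$
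It follows that $J'(\bar\lambda)=0$, and hence $J\le J(\bar\lambda)=\Phi_g(\langle A\rangle)$. □

**Lemma 3.3.** *Let $g$ be a profile with $g(1)=1$. Suppose that $x>a_*$ and $\Phi_g\ge0$ on $K\setminus\{0\}$. Then every admissible field with nonzero mean satisfies $|\{A=I\}|\le\Phi_g(\langle A\rangle)$.*

*Proof.* Convolution with the heat kernel gives smooth divergence-free fields $A_j$ with values in $K\setminus\{0\}$ and the same mean as $A$. We may assume that $A_j\to A$ almost everywhere. Then $\Phi_g(A_j)\to1$ almost everywhere on $\{A=I\}$. Apply Proposition 3.2 and Fatou's lemma. □

### Microstructures

Let $\mathcal O\subset\mathbb R^3$ be the interior of the set of triples in $K_0$. By isotropy, its elements are interior points of $K_0$ in $\mathbb S$.

For $B\in\mathcal O$, consider bounded divergence-free fields $A:\mathbb R^3\to K_0$ that equal $B$ outside the unit cube. Let $F(B)$ be the supremum of $|\{A=I\}|$ over these fields. Their periodic extensions from the cube are admissible and have mean $B$. Hence
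$$F(a,a,a)>f\quad\Longrightarrow\quad R(f)\ge a.\tag{3.9}$$
The function $F$ is symmetric and takes values in $[0,1]$. By (2.3), $F(a,a,a)\ge a^{-1/\omega_0}$.

**Lemma 3.4.** *The function $F$ is concave on every segment in $\mathcal O$ along which one coordinate is constant. It is locally Lipschitz.*

*Proof.* Let $B=tB_1+(1-t)B_2$ with $B_1-B_2=(b_1,b_2,0)$. For compactly supported $v\in W^{2,\infty}$, the field
$$Z_v=\sum_{i=1}^2b_i\big[v_{33}\,e_i\otimes e_i-v_{i3}(e_i\otimes e_3+e_3\otimes e_i)+v_{ii}\,e_3\otimes e_3\big]$$
is divergence free. Take $v=j^{-2}\zeta(\xi)\rho(j\xi_3)$. Here $0\le\zeta\le1$ is a smooth cut-off in the cube, and $\rho$ is periodic, with $\rho''=1-t$ and $\rho''=-t$ on intervals of relative lengths $t$ and $1-t$.

The field $B+Z_v$ lies within $O(1/j)$ of $[B_1,B_2]$, so it takes values in $K_0$ for large $j$. If $\zeta=1$ on most of the cube, it equals $B_1$ and $B_2$ on open sets of measures close to $t$ and $1-t$. Fill these sets with disjoint cubes, and insert rescaled, nearly optimal fields for $F(B_1)$ and $F(B_2)$. This proves concavity. A bounded separately concave function is locally Lipschitz. □

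To work up to the boundary, define for $0<\theta<1$
$$F_\theta(B)=(1+\theta)^{1/\omega_0}F\big((1-\theta)B+2\theta I\big).$$
This function is nonnegative and symmetric, and has the properties in Lemma 3.4 on an open convex neighbourhood of the triples in $K_0$. Moreover $F_\theta(I)\ge1$, and $F_\theta\to F$ on $\mathcal O$ as $\theta\to0$.

The next lemma grows two composites together. The first carries $(a,a,a)$ and receives thin layers of the second in three orientations. The second carries $(y,y,a)$ and receives solid ribs in two orientations, together with layers of the first.

**Lemma 3.5.** *Let $g\in C^2[1,a_1]$, let $x,y,z$ be $C^1$ functions of $a\in[1,a_1]$, and put $h=g+\frac23g'(y-a)$. Assume that*

1. *$a<x\le y\le z$, $\ y\le\kappa a$ and $(x,y,z)\in\mathcal C$;*
2. *$2(x-a)y'\le z-y$ and $m_g(a;(x,y,z))\le0$;*
3. *$g(1)\le1$ and $h(1)\le(\kappa-y(1))/(\kappa-1)$.*

*Then $F_\theta(a,a,a)\ge g(a)$ and $F_\theta(y,y,a)\ge h(a)$ for all $a\in[1,a_1]$ and $\theta\in(0,1)$.*

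*Proof.* Let $B,B_1,\dots,B_q$ be triples in $K_0$ such that each $B_i-B$ has a zero coordinate, and let $c_i\ge0$. Add the increments $tc_i(B_i-B)$ one at a time. Concavity and continuity give
$$F_\theta\Big(B+t\sum c_i(B_i-B)\Big)\ge F_\theta(B)+t\sum c_i\big(F_\theta(B_i)-F_\theta(B)\big)-o(t)\tag{3.10}$$
as $t\downarrow0$. Since $F_\theta$ is locally Lipschitz, the same holds along any $C^1$ curve with this initial velocity.

Put $B_0=(a,a,a)$ and $B_1=(y,y,a)$, and let $F_0=F_\theta(B_0)$ and $F_1=F_\theta(B_1)$. These are Lipschitz functions of $a$. The three permutations of $B_1-B_0$ sum to $2(y-a)(1,1,1)$. Therefore, almost everywhere,
$$F_0'\ge\frac{3(F_1-F_0)}{2(y-a)}.\tag{3.11}$$

Next, set
$$\mu=\frac1{x-a},\qquad \tau=\frac{\mu(z-y)/2-y'}{y-a}\ge0.$$
Then
$$(y',y',1)=\tfrac\mu2\big[(z,y,x)-B_1\big]+\tfrac\mu2\big[(y,z,x)-B_1\big]+\tau(B_0-B_1).$$
Since $F_\theta\ge0$, (3.10) gives $F_1'\ge-\mu F_1+\tau(F_0-F_1)$. Direct differentiation gives
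$$g'=\frac{3(h-g)}{2(y-a)},\qquad h'+\mu h-\tau(g-h)=\mu\,m_g(a;(x,y,z))\le0.$$
Thus $(F_0-g,F_1-h)$ satisfies a linear system of differential inequalities with bounded coefficients and nonnegative off-diagonal entries.

Concavity between $(1,1,1)$ and $(\kappa,\kappa,1)$ gives $F_1(1)\ge(\kappa-y(1))/(\kappa-1)$. By assumption 3, both differences are nonnegative at $a=1$. Gronwall's inequality, applied to the sum of their negative parts, completes the proof. □

### The optimal strength

**Theorem 3.6.** *Let $\mathcal C$ and $K$ be as in Section 2, and let $\omega$ be given by (3.1).*

1. *There is $c>0$, depending only on $\mathcal C$, such that*
$$cf^{-\omega}\le1+P(f)/H\le f^{-\omega}\quad\text{for all }f\in(0,1).$$
2. *If $\omega=\omega_0$, then $P(f)=H(f^{-\omega_0}-1)$ for every $f\in(0,1)$, and hollow spheres are optimal.*
3. *If $\omega>\omega_0$, then $P(f)>H(f^{-\omega_0}-1)$ for every $f\in(0,1)$.*

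*Proof.* For $w>0$, the function $g_w(a)=a^{-1/w}$ is a profile, with $c_2=0$, $\varepsilon=1/(1+w)$ and $a_*=0$. Put $\kappa_w=1+3w/2$. Expanding (3.2) gives
$$m_{g_w}(a;A)=\tfrac23g_w''(a)\Big[\big(a\sqrt{\kappa_w}-\sqrt{xy}\big)^2+aD(A,w)\Big].\tag{3.12}$$
For $w=\omega$, this is nonnegative on $\mathcal C\setminus\{0\}$. Lemma 3.3 and (3.4) yield $R(f)\le f^{-\omega}$. Together with (2.3), this proves the theorem when $\omega=\omega_0$. Assume from now on that $\omega>\omega_0$.

*The lower bound in (1).* Choose $(x,y,z)\in\mathcal C$ with $D((x,y,z),\omega)=0$, scaled so that $xy=\kappa_\omega$. By (2.1), $y/x\le\kappa<\kappa_\omega$, so $x>1$. With $s=\omega/(1+\omega)$, the equation $D=0$ becomes
$$y+z-2xy=(x-1)\Big(\frac{2(y-1)}s-1\Big).$$
The right side is positive, since $y^2\ge1+3\omega/2>(1+s/2)^2$. Hence
$$2(x-1)y<z-y,\qquad y<\frac{y+z}{2x}\le\kappa.$$
Let $c_0=(\kappa-y)/(\kappa-1)\in(0,1)$. By (3.12), Lemma 3.5 applies on every interval $[1,a_1]$ to $g=c_0g_\omega$ and the triples $(ax,ay,az)$. Letting $\theta\to0$ gives $F(a,a,a)\ge c_0a^{-1/\omega}$ for $a>1$. By (3.9) and $R\ge1$, we obtain $R(f)\ge c_0^\omega f^{-\omega}$.

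*Proof of (3).* By Lemma 3.1, there is $(x,y,z)\in\mathcal C$ with $D((x,y,z),\omega_0)<0$. Then $y<\kappa x$, since otherwise (2.1) forces $y=z=\kappa x$ and $D=0$. Scale the triple so that $xy=\kappa$. Then $1<x\le y<\kappa$, and (3.12) gives $m_{g_{\omega_0}}(1;(x,y,z))<0$.

For small $\eta>0$ and $a_1>1$ close to $1$, Lemma 3.5 applies to this constant triple and to
$$g(a)=a^{-1/\omega_0}+\eta(a-1)^2.$$
Moreover, the argument for (3.11), with $y=\kappa a$ and $F_1\ge0$, shows that $a^{1/\omega_0}F_\theta(a,a,a)$ is nondecreasing on $[1,\infty)$. Letting $\theta\to0$, we get $F(a,a,a)>a^{-1/\omega_0}$ for every $a>1$. Continuity of $F$ and (3.9) give $R(f)>f^{-\omega_0}$. □

**Corollary 3.7.** *For a Drucker–Prager cone with $0<\delta<1$, with any tension cut-off,*
$$P(f)=H\big(f^{-\delta/(1-\delta)}-1\big).$$

*Proof.* Normalize $p=1$ and write $(x,y,z)=(1-t-d,\,1-t+d,\,1+2t)$. The criterion reads $d^2\le\frac34\delta^2-3t^2$, so $xy\ge1-2t+4t^2-\frac34\delta^2$. Also $4+6\omega_0=(4+2\delta)/(1-\delta)$. The identity
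$$(4+2\delta)\big(1-2t+4t^2-\tfrac34\delta^2\big)-(1-\delta)\big(2-2t+\tfrac32\delta\big)^2=12(1+\delta)\big(t-\tfrac\delta4\big)^2$$
shows that $D(A,\omega_0)\ge0$. Hence $\omega=\omega_0$. □

**Theorem 3.8.** *Let $\mathcal C$ be the Mohr–Coulomb cone with parameter $\kappa>1$.*

1. *If $\kappa\le4$, then $\omega=\omega_0$. If $\kappa>4$, then $\omega$ is the positive root of (1.1), and $\omega>\omega_0$. Thus, for any tension cut-off and any porosity, hollow spheres are optimal if and only if $\sin\varphi\le3/5$.*
2. *Let $\kappa>4$ and $K=K_0$. Put $n=(\kappa+2)/2$ and $\varepsilon_0=3/(2\kappa+1)$. Let $\varepsilon<\varepsilon'$ be the roots of $q(s)=n^2s^2-(n^2+4n)s+6$, and set*
$$W(t)=(\varepsilon'-\varepsilon_0)t^\varepsilon+(\varepsilon_0-\varepsilon)t^{\varepsilon'}.$$
*Then the graph of $P$ over $(0,1)$ is the curve*
$$f=\frac{W(t)-tW'(t)}{W(1)-W'(1)},\qquad 1+\frac PH=\frac{W'(t)}{W'(1)},\qquad 0<t<1.\tag{3.13}$$

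*Proof.* (1) The function $D$ is decreasing in $z$ and concave in $y$. It is therefore nonnegative on $\mathcal C\setminus\{0\}$ exactly when it is nonnegative at $(1,\kappa,\kappa)$ and $(1,1,\kappa)$. For $w>0$, the first condition is $w\ge\omega_0$. After squaring, the second is
$$24w^2-(\kappa^2+12\kappa-28)w-8(\kappa-1)\ge0.$$
This polynomial has exactly one positive root, and its value at $\omega_0$ is $\omega_0\kappa(4-\kappa)$. Finally, $\kappa\le4$ is equivalent to $\sin\varphi\le3/5$.

(2) Since $n>3$, we have $q(0)>0$, $q(1)<0$, $q(2)=2(n-1)(n-3)>0$, and
$$(4n-3)^2q(\varepsilon_0)=-6(n-1)(2n-3)(n-3)<0.$$
Hence $0<\varepsilon<\varepsilon_0<1<\varepsilon'<2$. Let $\lambda_0=1/\omega_0$, and let $g$ be the profile generated by
$$V(\lambda)=\lambda_0W(\lambda/\lambda_0)/W'(1).$$
By the choice of the exponents, this expression satisfies
$$V-\tfrac{2n}3\lambda V'+\tfrac{n^2}6\lambda^2V''=0.\tag{3.14}$$
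The quotient $\lambda V'/V$ is increasing and equals $\varepsilon_0=1/(1+\omega_0)$ at $\lambda_0$. Since $2n\varepsilon_0/3<1$, (3.14) gives $V''(\lambda_0)<0$. Therefore
$$\lambda_0<\lambda_*,\qquad a_*<V'(\lambda_0)=1,\qquad g(1)=1,\qquad g'(1)=-1/\omega_0.$$
The function $g$ decreases from $1$ to $0$ on $[1,\infty)$, and (3.13) says that $R$ is its inverse.

Put $d=n\lambda/(2k)$ and $Y=a+d$, regarded as functions of $a$. Completing the square and using (3.14), we obtain the polynomial identity in $t$
$$m_g(a;(t,t,\kappa t))=\tfrac23k\,(t-Y)^2,\qquad a>a_*.\tag{3.15}$$

*Upper bound.* Let $A\in K_0$, so that $x\ge1$, and let $a_*<a\le x$. Since $m_g$ is decreasing in $z$ and affine in $y$,
$$m_g(a;A)\ge\min\big\{m_g(a;(x,x,\kappa x)),\ m_g(a;(x,\kappa x,\kappa x))\big\}.$$
The first entry is nonnegative by (3.15). By (3.4), the second is at least
$$g(x)+\omega_0xg'(x)=V(\lambda_x)-\lambda_xV'(\lambda_x)/\varepsilon_0,$$
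where $V'(\lambda_x)=x$. This is nonnegative because $\lambda_x\le\lambda_0$. Thus $\Phi_g\ge0$ on $K_0$, and Lemma 3.3 gives $R(f)\le g^{-1}(f)$.

*Lower bound.* We apply Lemma 3.5 to $g$ and the triples $(Y,Y,\kappa Y)$. Since $\lambda|V''|\le V'$, we have $a<Y\le(1+n/2)a<\kappa a$. Assumption 3 holds with equality, and $m_g=0$ by (3.15). It remains to bound $Y'$.

Differentiate (3.15) in $a$ and compare with (3.3). This gives, for all $t$,
$$(\kappa-2)t+a-2k'(t-a)^2=-2k'(t-Y)^2-4(t-Y)Y'.$$
The values and the $t$-derivatives at $t=Y$ yield
$$2k'd^2=(\kappa-2)Y+a,\qquad 4Y'=4k'd-(\kappa-2).\tag{3.16}$$
Hence $2dY'=(\kappa-1)Y-\kappa d/2<(\kappa-1)Y$, as required.

Lemma 3.5 now gives $F(a,a,a)\ge g(a)$ for all $a>1$. By (3.9), $R(f)\ge g^{-1}(f)$. □

The same argument determines the largest porosity for a three-parameter family of triaxial loads.

**Corollary 3.9.** *In the setting of Theorem 3.8(2), let $g$ and $Y$ be as in its proof, and put $h=g+\frac23g'(Y-a)$. For $a>1$ and $0\le r\le s<1$, set*
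$$B=(1-r)(1-s)(a,a,a)+r(1-s)(Y,a,Y)+(1-r)s(a,Y,Y)+rs(Y,Y,\kappa Y).$$
*The supremum of $|\{A=I\}|$ over admissible fields with mean $B$ is*
$$(1-r)(1-s)g(a)+(r+s-2rs)h(a).\tag{3.17}$$

*Proof.* The first two entries of $B$ are $x=a+rd$ and $y=a+sd$, and $x\le y\le z$. Hence $F_\theta(B)$ is concave in $r$ and in $s$ separately on $[0,1]^2$. By Lemma 3.5, its corner values are at least $g,h,h,0$. Letting $\theta\to0$ shows that $F(B)$ is at least (3.17).

The bracket in (3.3) is affine in each of $r$ and $s$. It vanishes at all four corners, at the last one by (3.16). Thus $\Phi_g(B)=m_g(a;B)$. This is also affine in each variable, with corner values $g,h,h,0$, so it equals (3.17). Lemma 3.3 gives the upper bound. □

## 4. Numerical Illustration

The values in this section are evaluations of the formulas above. Table 1 compares the two exponents for a Mohr–Coulomb matrix.

TABLE 1. Strength exponents

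| $\kappa$ | $\varphi$ | Hollow sphere, $\omega_0$ | Optimal, $\omega$ |
|---|---|---|---|
| 3 | 30.0° | 1.333 | 1.333 |
| 4 | 36.9° | 2.000 | 2.000 |
| 5 | 41.8° | 2.667 | 2.844 |
| 6 | 45.6° | 3.333 | 3.775 |
| 10 | 54.9° | 6.000 | 8.359 |

Table 2 uses the illustrative value $\kappa=6$. Its last two rows correspond to the maximum and mean apparent porosities reported in [5].

TABLE 2. Values of $P/\sigma_c$ for $\kappa=6$

| $f$ | Hollow sphere | Exact optimum without tension | Upper bound for any cut-off |
|---|---|---|---|
| 0.8000 | 0.221 | 0.243 | 0.264 |
| 0.5163 | 1.61 | 2.09 | 2.23 |
| 0.2794 | 13.8 | 23.0 | 24.4 |

For any tension cut-off, the optimum lies between the last two columns. Its ratio to the hollow sphere value tends to infinity as $f\to0$.

## 5. Discussion in Real-World Application

The upper bounds require no information about the shape, size or connectivity of the pores. They also apply to a bounded jacketed specimen of any shape under uniform pressure, since disjoint rescaled copies of the specimen fill the unit cube up to a null set.

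Water absorption detects only open pores, so apparent porosity is at most total porosity. Since $P$ is nonincreasing, the upper bounds remain valid when evaluated at the apparent porosity. Given the matrix criterion, a non-destructive measurement therefore limits the hydrostatic strength within this model. It cannot guarantee a positive strength, because a single layer of pores across the cell gives $P_E=0$.

The results also show when the hollow sphere formula is a valid upper bound for an unknown microstructure. It is valid for the Drucker–Prager cones above, and for Mohr–Coulomb matrices with $\varphi\le\arcsin(3/5)$. Beyond that angle it fails at every porosity.

These conclusions concern ideal limit analysis, and fracture can make a real brick much weaker. Our laminates involve many length scales and are only shown to approach the supremum. For a Mohr–Coulomb matrix with $\kappa>4$ and positive tensile strength, we determine the exponent and two-sided bounds, but not the exact value of $P(f)$.

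## 6. Conclusion

We determined the exact exponent relating porosity to the greatest hydrostatic strength for every isotropic convex conical criterion with finite equibiaxial compressive strength. One algebraic condition decides whether hollow spheres are optimal. For Mohr–Coulomb matrices, the transition occurs at $\sin\varphi=3/5$, and in the absence of tensile strength we obtained the complete strength–porosity law on both sides of it.

## References

[1] Anoukou, K.; Pastor, F.; Dufrenoy, P.; Kondo, D. Limit analysis and homogenization of porous materials with Mohr–Coulomb matrix. Part I: Theoretical formulation. *J. Mech. Phys. Solids* **91** (2016), 145–171.

[2] Astala, K. Area distortion of quasiconformal mappings. *Acta Math.* **173** (1994), 37–60.

[3] Barthélémy, J.-F.; Dormieux, L. Détermination du critère de rupture macroscopique d'un milieu poreux par homogénéisation non linéaire. *C. R. Mécanique* **331** (2003), 271–276.

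[4] Caffarelli, L. A.; Cabré, X. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, Providence, 1995.

[5] Cholamjiak, W.; Lawanwadeekul, S.; Kankam, K.; Cholamjiak, P.; Jun-on, N. Classifying compressive strength of clay bricks using an inertial projected forward-backward algorithm. *Carpathian J. Math.* **42** (2026), no. 2, 267–286.

[6] Conti, S.; Müller, S.; Ortiz, M. Symmetric div-quasiconvexity and the relaxation of static problems. *Arch. Ration. Mech. Anal.* **235** (2020), 841–880.

[7] Eremenko, A.; Hamilton, D. H. On the area distortion by quasiconformal mappings. *Proc. Amer. Math. Soc.* **123** (1995), 2793–2797.

[8] Evans, L. C. Periodic homogenisation of certain fully nonlinear partial differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* **120** (1992), 245–265.

[9] Fabes, E. B.; Stroock, D. W. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. *Duke Math. J.* **51** (1984), 997–1016.

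[10] Faraco, D. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20** (2003), 889–909.

[11] Guerra, A. Quasiconvexity of the Burkholder function on symmetric matrices. arXiv:2608.23388 (2026).

[12] Guerra, A.; Raiţă, B.; Schrecker, M. Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657 (2021).

[13] Gurson, A. L. Continuum theory of ductile rupture by void nucleation and growth: Part I. *J. Eng. Mater. Technol.* **99** (1977), 2–15.

[14] Hashin, Z. The elastic moduli of heterogeneous materials. *J. Appl. Mech.* **29** (1962), 143–150.

[15] Idiart, M. I. Nonlinear sequential laminates reproducing hollow sphere assemblages. *C. R. Mécanique* **335** (2007), 363–368.

[16] Mooney, C. A proof of the Krylov–Safonov theorem without localization. *Comm. Partial Differential Equations* **44** (2019), 681–690.

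[17] Nascimento, T. M.; Teixeira, E. V. New regularity estimates for fully nonlinear elliptic equations. *J. Math. Pures Appl.* **171** (2023), 1–25.

[18] Serre, D. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **35** (2018), 1209–1234.

[19] Šverák, V. New examples of quasiconvex functions. *Arch. Ration. Mech. Anal.* **119** (1992), 293–300.

[20] Thoré, P.; Pastor, F.; Pastor, J.; Kondo, D. Closed-form solutions for the hollow sphere model with Coulomb and Drucker–Prager materials under isotropic loadings. *C. R. Mécanique* **337** (2009), 260–267.
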